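\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\newcommand*{\calC}{\mathcal{C}}
\newcommand*{\calM}{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gm}{gm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Memory Bounds for\\ Multiple-Environment Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a controller needs in a multiple-environment Markov
decision process with a parity objective. The number $k\geq 2$ of environments is
fixed, and the probabilities that two environments give to a transition are equal
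or differ by at least~$\eta$. Controllers may update their memory at random after
reading the last transition. We show that any strategy can be replaced by one with
$O((\eta\sqrt{\epsilon})^{-(k-1)})$ memory elements, at a loss of at
most~$\epsilon$ in each environment. If the objective holds limit-surely, then
$O(\eta^{-1}\log(1/\epsilon))$ elements give probability $1-\epsilon$. Neither
bound depends on the size of the model. For small $\eta$ and~$\epsilon$, both are
optimal in the worst case, up to a factor depending only on~$k$. For two
environments, they improve the bounds of Raskin and Sankur, which are doubly
exponential and $O(\eta^{-2}\log(1/\epsilon))$ respectively.
\end{abstract}

\section{Introduction}
A \emph{Markov decision process (MDP)} describes a system in which a controller
picks actions and chance picks their outcomes. When the transition probabilities
are known, optimal controllers for reachability, safety and parity objectives
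look only at the current state~\cite{BK08,dA97}. This changes when the
probabilities are uncertain. Past outcomes are then evidence about future ones,
and a good controller has to retain some of this evidence.

\paragraph{Memory in Multiple-Environment MDPs}
In a \emph{multiple-environment MDP (MEMDP)}, introduced by Raskin and
Sankur~\cite{RS14}, one of $k$ known transition functions governs the whole run,
and the controller is not told which. For $k=2$, they decide in polynomial time
whether an objective can be achieved limit-surely, that is, with probability
$1-\epsilon$ in both environments for every $\epsilon>0$. Their result comes with
the memory bound $O(\eta^{-2}\log(1/\epsilon))$, where $\eta$ is the least nonzero
difference between the probabilities of a transition in the two environments. For
general thresholds they show that infinite memory may be needed, and that finite
memory is enough if one gives up~$\epsilon$. The bound behind their approximation
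algorithm is
\[
 (|S|+|A|)^{\frac{4|S|^3|A|^2}{p^{|S|}\eta^2}\log^3(1/\epsilon)}
\]
memory elements, where $S$ and $A$ are the states and actions and $p$ is the least
nonzero probability. We ask what the correct bounds are.

\paragraph{Results}
We answer the question for every fixed number of environments. For two
environments, the bound displayed above can be replaced by
$O(1/(\eta\sqrt{\epsilon}))$, with an absolute constant, and the limit-sure bound
by $O(\eta^{-1}\log(1/\epsilon))$. For $k$ environments the first bound becomes
$O((\eta\sqrt{\epsilon})^{-(k-1)})$ and the second keeps its form, with constants
depending on~$k$. The upper bounds hold for all parity objectives, and for small
$\eta$ and $\epsilon$ they are matched by examples with reachability objectives.
As in~\cite{RS14}, memory updates are randomized. We let an update read the last
transition (see Remark~\ref{rem:model}). Our results concern the size of
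controllers; we make no new claim on the complexity of decision problems.

A controller that rounds its knowledge of the environment makes a small error at
each step, and the number of steps is not bounded in terms of $k$, $\eta$
and~$\epsilon$. We use a potential function to pay for the steps that bring
information. For the other steps we design a hierarchy of roundings whose total
error stays bounded however many states are visited. For the lower bound, we show
that a nearly optimal controller must keep its knowledge spread over a set of
constant volume, so that it pays a rounding error in about $\eta^{-2}$ steps.

\paragraph{Related Work}
For an arbitrary number of environments, almost-sure problems are
PSPACE-complete~\cite{VJJ23,SVJ24}. Chatterjee, Doyen, Raskin and
Sankur~\cite{CDRS25} prove the same for limit-sure parity, show that pure
strategies with exponential memory suffice, and approximate the value in doubly
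exponential space. Bordais and Raskin~\cite{BR26} lower this to exponential space,
and to polynomial space for probabilities in unary. They follow the posterior
distribution of the environment through a bounded number of informative steps and
discard environments that have become unlikely. We also discard unlikely
environments. To our knowledge, matching bounds on memory in terms of $\eta$
and~$\epsilon$ were not known for MEMDPs.

Hypothesis testing with finite memory goes back to Hellman and Cover~\cite{HC70}.
The counter in our limit-sure strategy and the limit-sure lower bound are
adaptations of their results. The work there consists in showing that one such
counter is enough in any MEMDP.

The exponent $(k-1)/2$ of $1/\epsilon$ is that of the approximation of convex
bodies by polytopes~\cite{Dud74,BI75}. It also governs a single quantization of a
channel with $k$ inputs~\cite{KT19}. Using value vectors as memory elements, and
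convex combinations as updates, is a known technique for partially observable
MDPs~\cite{PB03} and multi-objective games~\cite{CKSW13}. The packing argument in
Lemma~\ref{lem:packing} adapts to convex functions an idea of Arya, Arya,
da~Fonseca and Mount~\cite{AAFM20}, who count small caps of a convex body by
passing to its polar.

\section{Definitions}
\label{sec:def}
An \emph{MDP} is a tuple $(S,A,\delta)$ with finite sets of states and actions.
Each state $s$ has a nonempty set $A(s)$ of available actions, and each
\emph{pair} $(s,a)$ with $a\in A(s)$ has a distribution $\delta(s,a)$ on~$S$. An
\emph{edge} of this pair is a triple $e=(s,a,t)$, and $\delta(e)$ is its
probability, which may be zero.

\textit{End-components}~
An \emph{end-component} is a nonempty set of pairs whose edges of positive
probability stay among the states of these pairs and connect them strongly. Under
any strategy, almost surely, the pairs played infinitely often form an
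end-component and all their edges of positive probability are taken infinitely
often~\cite{dA97}.

\textit{Histories and Strategies}~
A \emph{strategy} maps each history $s_0a_0\ldots s_n$ to a distribution on
$A(s_n)$. An \emph{$N$-memory strategy} is given by a set $\calM$ of at most $N$
\emph{memory elements}, an initial distribution on~$\calM$, a distribution on
$A(s)$ for each state $s$ and memory element, and a distribution of the next memory
element for each memory element and edge.

\begin{remark}
\label{rem:model}
In~\cite{RS14} an update reads one state and one action instead of a whole edge.
Our lower bounds apply to such machines unchanged. Our upper bounds apply after
multiplication by $|S||A|+1$, since the machine can store the last pair.
\end{remark}

\textit{Objectives}~
A \emph{parity objective} $\Phi$ assigns an integer priority to each state and
consists of the runs in which the least priority seen infinitely often is even. An
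end-component is \emph{winning} if its least priority is even. In an MDP, some
memoryless strategy is optimal for $\Phi$ from all states~\cite{BK08,dA97}.
Reachability and safety objectives become parity objectives when target or unsafe
states are made absorbing, so our upper bounds cover them.

\textit{Vectors}~
Let $[k]=\{1,\ldots,k\}$. For $w,w'\in\R_+^k$, we write $|w|$ for the sum of the
entries, $\|w\|$ for the Euclidean norm and $w\circ w'$ for the entrywise product.
For nonempty $K\subseteq[k]$, $\one_K$ is the indicator vector of~$K$, $\R_+^K$ is
the set of nonnegative vectors that vanish outside~$K$, and
$\Delta_K=\{w\in\R_+^K : |w|=1\}$. We put $\one=\one_{[k]}$. The letters $c$ and
$C$ denote positive constants that depend only on~$k$ and may change from line to
line.

\section{Multiple-Environment MDP}
\label{sec:memdp}
A \emph{MEMDP} is a tuple $M=(S,A,(\delta_i)_{i\in[k]})$ such that each
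$M_i=(S,A,\delta_i)$ is an MDP, all with the same available actions. We assume
$k\geq2$. For an edge~$e$, we write $\delta(e)$ for the vector
$(\delta_1(e),\ldots,\delta_k(e))$. Probabilities in $M_i$ from state $s$ under
strategy $\sigma$ are denoted $\pr_{M_i,s}^\sigma$. An objective $\Phi$ is
\emph{achieved limit-surely} from $s$ if for every $\epsilon>0$ some $\sigma$
satisfies $\pr_{M_i,s}^\sigma[\Phi]\geq1-\epsilon$ for all~$i$.

\begin{definition}
For $\eta\in(0,1]$, a MEMDP is \emph{$\eta$-separated} if for all edges $e$ and all
$i,j$, either $\delta_i(e)=\delta_j(e)$ or $|\delta_i(e)-\delta_j(e)|\geq\eta$.
Given a state $s_0$ and an objective~$\Phi$, a strategy $\sigma'$
\emph{$\epsilon$-approximates} a strategy $\sigma$ if
$\pr_{M_i,s_0}^{\sigma'}[\Phi]\geq\pr_{M_i,s_0}^{\sigma}[\Phi]-\epsilon$ for
all~$i$.
\end{definition}

\textit{Results}~
Every MEMDP is $\eta$-separated for some~$\eta$. For $\eta$-separated MEMDPs with
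$k$ environments and parity objectives, we prove the following.

\smallskip
(A) If the objective is achieved limit-surely, then
$2^k(1+\eta^{-1}\ln(k/\epsilon))$ memory elements suffice to achieve probability
$1-\epsilon$ in all environments (Theorem~\ref{thm:ls-upper}).

\smallskip
(B) For small $\eta$ and~$\epsilon$, some instances require
$\Omega(\eta^{-1}\log(1/\epsilon))$ elements for this
(Theorem~\ref{thm:ls-lower}).

\smallskip
General thresholds are more expensive, and the number of environments enters the
exponent.

\smallskip
(C) For small $\eta$ and~$\epsilon$, some instances have a strategy whose
$\epsilon$-approximations all require $c\,(\eta\sqrt\epsilon)^{-(k-1)}$ memory
elements (Theorem~\ref{thm:lower}).

\smallskip
(D) Every strategy has an $\epsilon$-approximation with
$C\,(\eta\sqrt\epsilon)^{-(k-1)}$ memory elements (Theorem~\ref{thm:upper}).

\paragraph{Preprocessing}
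Let $K\subseteq[k]$ be nonempty. A pair $(s,a)$ is \emph{$K$-neutral} if the
distributions $\delta_i(s,a)$, $i\in K$, coincide. Consider the winning
end-components of $M_i$ that consist of $K$-neutral pairs; they are the same for
all $i\in K$. Let $Z_K$ be the set of their states. Their union is an MDP in which
every state is almost surely winning. We can therefore fix a memoryless strategy
$\pi_K$ that, from every state of $Z_K$ and in every environment of~$K$, plays only
$K$-neutral pairs, stays in~$Z_K$, and satisfies $\Phi$ almost surely.

\paragraph{Overview}
Section~\ref{sec:ls} proves (A) and (B). Section~\ref{sec:quant} first proves (C),
and then (D) in three steps. The proofs of (C) and (D) can be read independently.

\section{Limit-Sure Objectives}
\label{sec:ls}
We show that a controller only needs a set of candidate environments and one
counter.

Let $W_K$ be the set of states from which $\Phi$ is achieved limit-surely when only
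the environments of $K$ are considered. Note that $W_K\subseteq W_{K'}$ for
$K'\subseteq K$. For an edge~$e$, let $K_e=\{i\in K:\delta_i(e)>0\}$, and call $e$
\emph{common} if $K_e=K$. A pair $(s,a)$ with $s\in W_K$ is \emph{safe} if
$t\in W_{K_e}$ for each of its edges $e=(s,a,t)$ with $K_e\neq\emptyset$. The
common edges of safe pairs form a graph on~$W_K$, whose bottom strongly connected
components we call the \emph{bottom components} of~$K$.

\begin{lemma}
\label{lem:bottom}
Every bottom component of $K$ meets $Z_K$ or has a safe pair that is not
$K$-neutral. In particular, every state of $W_K\setminus Z_K$ has a safe pair.
\end{lemma}
\begin{proof}
Suppose that a bottom component $B$ avoids $Z_K$ and that all its safe pairs are
$K$-neutral. Let $\epsilon\leq1/2$, and let $\sigma$ win from a state of $B$ with
probability at least $1-\epsilon$ in all environments of~$K$. Until an unsafe pair
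is played, the run stays in $B$ and has the same law in all these environments. A
run that never plays an unsafe pair almost surely ends in a $K$-neutral
end-component inside~$B$, which is not winning. Hence some unsafe pair is the first
one to be played with probability at least $1/(2|S||A|)$.

This pair has an edge $e$ with $K_e\neq\emptyset$ leading to a state
$t\notin W_{K_e}$. For any strategy from~$t$, the losing probabilities in the
environments of $K_e$ have sum at least some $\gamma>0$, which depends only on $M$
and~$\Phi$. Let $p$ be the least nonzero probability of~$M$. Summing over the
histories that lead to the pair gives $k\epsilon\geq\gamma p/(2|S||A|)$, which is
false for small~$\epsilon$.

For the last claim, a state without a safe pair is a bottom component by itself.
\end{proof}

\begin{theorem}
\label{thm:ls-upper}
Let $M$ be an $\eta$-separated MEMDP with $k$ environments, in which the parity
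objective $\Phi$ is achieved limit-surely from~$s_0$. For every $\epsilon\in(0,1)$,
some strategy with at most $2^k(1+\eta^{-1}\ln(k/\epsilon))$ memory elements
satisfies $\Phi$ from $s_0$ with probability at least $1-\epsilon$ in every
environment.
\end{theorem}
\begin{proof}
Let $n=\lceil\ln(k/\epsilon)/(2\eta)\rceil$. The memory holds a nonempty set~$K$,
initially~$[k]$, and a counter strictly between $-n$ and~$n$. The counter is set to
$0$ at the start and whenever $K$ changes. This respects the stated bound.

For each $K$ and each bottom component $B$ of $K$ that avoids~$Z_K$,
Lemma~\ref{lem:bottom} lets us fix an edge $e_B$ of a safe pair of~$B$ and
environments $i_B,j_B\in K$ with $\delta_{i_B}(e_B)-\delta_{j_B}(e_B)\geq\eta$. Let
$\mu_B\in(0,1)$ be the mean of these two probabilities. These data are determined
by $K$ and the current state, so they are not stored.

In $Z_K$ the strategy follows~$\pi_K$. In $W_K\setminus Z_K$ it plays a safe pair
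uniformly at random. After an edge $e$ with $\emptyset\neq K_e\neq K$, it replaces
$K$ by~$K_e$. After a common edge $e$ of the pair selected in~$B$, it increments
the counter with probability $1-\mu_B$ if $e=e_B$, and decrements it with
probability $\mu_B$ if $e\neq e_B$. If the counter would reach~$n$, then $j_B$ is
removed from~$K$; if it would reach $-n$, then $i_B$ is removed. In all other
situations the memory is unchanged, and unspecified actions are arbitrary.

As long as $K$ contains the true environment, the run stays in~$W_K$. While $K$ is
unchanged, only common edges are taken. So almost surely either $K$ shrinks, or
$Z_K$ is reached, or the run enters a bottom component avoiding $Z_K$ and plays the
selected pair until the counter makes $K$ shrink. Hence $\Phi$ holds almost surely
on the runs where the true environment is never removed.

Only the counter can remove it. Suppose that the true environment is~$i_B$, and put
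$p=\delta_{i_B}(e_B)\geq\mu_B+\eta/2$. Until $K$ changes, the counter follows a
random walk that moves up with probability $p(1-\mu_B)$ and down with probability
$(1-p)\mu_B$. The derivative of $\ln(x/(1-x))$ is at least~$4$, so the ratio of
the second probability to the first is at most $e^{-2\eta}$. The walk therefore
reaches $-n$ with probability at most $e^{-2\eta n}\leq\epsilon/k$. The case of
$j_B$ is symmetric. Each value of $K$ gives rise to at most one walk, and $K$ takes
at most $k$ values along a run.
\end{proof}

The dependence on $\eta$ and $\epsilon$ cannot be improved. The next theorem is a
form of the bound of Hellman and Cover~\cite{HC70}. It extends to $k>2$ by
repeating an environment.

\begin{theorem}
\label{thm:ls-lower}
For each $\eta\in(0,1/2]$ there is an $\eta$-separated MEMDP with two environments
and a reachability objective achieved limit-surely, in which every $N$-memory
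strategy that achieves probability $1-\epsilon$ in both environments has
$N\geq\frac1{6\eta}\ln\frac{1-\epsilon}{\epsilon}$.
\end{theorem}
\begin{proof}
At $s_0$ the controller may toss a coin and return to~$s_0$. The coin shows heads
with probability $(1+\eta)/2$ in $M_1$ and $(1-\eta)/2$ in~$M_2$. It may also guess
an environment, which leads to the target if the guess is right and to a sink
otherwise. By the law of large numbers, the target is reached limit-surely.

Observe an $N$-memory strategy at its visits to~$s_0$. In each environment we get a
Markov chain on the memory elements and two absorbing states, one for each guess.
Corresponding transition probabilities are within a factor
$r=(1+\eta)/(1-\eta)\leq e^{3\eta}$ of each other. Make absorbing the elements from
which no guess can be reached; they are the same in both chains. By the spanning
forest formula~\cite[Chapter~6, Lemma~3.3]{FW}, each absorption probability is a
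quotient of two homogeneous polynomials in the transition probabilities, with
nonnegative coefficients and degree at most~$N$. Comparing the probabilities of
guessing $1$ in the two environments gives $1-\epsilon\leq r^{2N}\epsilon$.
\end{proof}

\section{Quantitative Objectives}
\label{sec:quant}
We now consider arbitrary vectors of probabilities. We start with the lower bound
and then build strategies that meet it.

\subsection{Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For each $k\geq2$ there is $c_k>0$ with the following property. For all
$\eta,\epsilon\in(0,c_k)$, there are an $\eta$-separated MEMDP with $k$
environments, an initial state, a reachability objective and a strategy~$\sigma$,
such that every $N$-memory strategy that $\epsilon$-approximates $\sigma$ has
$N\geq c_k(\eta\sqrt\epsilon)^{-(k-1)}$.
\end{theorem}

We first study a game with continuous observations, and turn it into a MEMDP at the
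end. Throughout, $\eta$ is below a small constant and $d=k-1$. Let
$H=\{z\in\R^k:\sum_iz_i=0\}$, let $\Pi$ be the orthogonal projection onto~$H$, and
let $B_R=\{z\in H:\max_i|z_i|\leq R\}$. We write $e^z$ for the vector $(e^{z_i})_i$
and $\gm(w)=(\prod_iw_i)^{1/k}$. Each positive vector $w$ equals $\gm(w)e^z$ for a
unique $z\in H$.

Fix an even $C^\infty$ function $\chi\geq0$ that is positive exactly when
$3<|x|<4$. Let $f_+$ and $f_-$ be the probability densities proportional to
$\chi(x/\eta)e^{x/2}$ and $\chi(x/\eta)e^{-x/2}$; the two normalizing constants are
equal. A \emph{signal} is a point of $\R^k$ whose density in environment $i$ is
\[
 f_i(x)=f_+(x_i)\prod_{j\neq i}f_-(x_j)=e^{x_i}\prod_jf_-(x_j).
\]
Thus the vector $f(x)=(f_i(x))_i$ equals $\gm(f(x))e^{\Pi x}$. In each round, the
game stops with probability~$\eta^2$; otherwise the controller sees a fresh signal.
When the game stops, the controller names a point $z\in B_R$, and loses in
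environment $i$ with probability $e^{-R-z_i}$. The constant $R$ is chosen below.
The \emph{cost} of a controller is the sum of its $k$ losing probabilities.

Put $L_0(w)=\min_{z\in B_R}\sum_iw_ie^{-R-z_i}$. By the inequality of arithmetic
and geometric means,
\begin{equation}
\label{eq:amgm}
 L_0(w)\geq ke^{-R}\gm(w),\quad\text{with equality if $w=\gm(w)e^z$ and $z\in B_R$.}
\end{equation}
Let $Q$ be the image under $\Pi$ of the measure $(1-\eta^2)\gm(f(x))\,dx$. If the
environments have weights~$w$, the least weighted sum of losing probabilities is
\begin{equation}
\label{eq:L}
 L(w)=\eta^2\sum_{n\geq0}\int L_0(w\circ e^z)\,dQ^{*n}(z)
     =\eta^2L_0(w)+\int L(w\circ e^z)\,dQ(z).
\end{equation}
The function $L$ is concave and positively homogeneous, and the optimal cost is
$L(\one)$.

The function $\gm(f(x))$ is proportional to
$\prod_j\chi(x_j/\eta)e^{(1/k-1/2)x_j}$. As $\chi$ is even, the mass $\beta$ of $Q$
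satisfies $\eta^2\leq1-\beta\leq C\eta^2$. Moreover, $Q$ has density
$\beta\eta^{-d}\kappa(z/\eta)$, where $\kappa$ is a probability density on $H$
whose support and derivatives of each order are bounded uniformly in~$\eta$. Its
mean is zero, by symmetry of the coordinates. Hence, uniformly in~$\eta$, the
Fourier transform $\hat\kappa$ and its derivatives decay faster than any power, and
\begin{equation}
\label{eq:fourier}
 \|\nabla\hat\kappa(\zeta)\|\leq C\|\zeta\|,\qquad
 1-|\hat\kappa(\zeta)|\geq c\min(\|\zeta\|^2,1).
\end{equation}
The second inequality holds because $\kappa\geq c$ on some ball of radius~$c$.

Let $\Gamma$ be the density of $\eta^2\sum_{n\geq1}Q^{*n}$. It is smooth, and its
derivatives are integrable and vanish at infinity. It describes where the evidence
lies when nothing is forgotten. The next lemma says that this density stays spread
out under a perturbation of second order. We write $\|\varphi\|_{C^2}$ for the
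largest supremum norm of a partial derivative of $\varphi$ of order at most~$2$.

\begin{lemma}
\label{lem:spread}
There are $c_0,c_1,R_0>0$, depending only on~$k$, with the following property. Let
$T$ be a finite signed measure on $H$ with $|\int\varphi\,dT|\leq
c_0\|\varphi\|_{C^2}$ for all smooth $\varphi$ of compact support. Then
$\Gamma+\Gamma*T\geq c_1$ on a subset of $B_{R_0}$ of volume at least~$c_1$.
\end{lemma}
\begin{proof}
The terms of $\Gamma$ with $\eta^{-2}\leq n\leq2\eta^{-2}$ have total mass at
least~$c$ and total second moment at most~$C$. Their sum is bounded by~$C$, since
by Fourier inversion and~\eqref{eq:fourier} the density of $Q^{*n}$ is at most
$C\eta^{-d}\int|\hat\kappa|^n\leq C\eta^{-d}n^{-d/2}$. By Chebyshev's inequality,
there are thus $R_0$ and $c_1$ such that $\Gamma\geq2c_1$ on a subset of $B_{R_0}$
of volume at least~$2c_1$.

By the Hahn--Banach and Riesz theorems, $T=\sum_{|a|\leq2}\partial^a\mu_a$ in the
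sense of distributions, where $a$ ranges over multi-indices and the measures
$\mu_a$ have total variation at most~$c_0$. So
$\Gamma*T=\sum_a(\partial^a\Gamma)*\mu_a$. Up to a constant factor, the Fourier
transform of $\partial^a\Gamma$ at $\xi$ is $m_a(\eta\xi)$, where
\[
 m_a(\zeta)=\frac{\eta^{2-|a|}\zeta^a\beta\hat\kappa(\zeta)}{1-\beta\hat\kappa(\zeta)}.
\]
We claim that $|\partial^bm_a(\zeta)|\leq C\|\zeta\|^{-|b|}$ for $|b|\leq d+1$. For
$\|\zeta\|\geq1$, the denominator is bounded away from zero and $\hat\kappa$ decays
rapidly. For $\|\zeta\|\leq1$, the denominator has modulus at least
$c(\eta^2+\|\zeta\|^2)$. The derivatives of order $b$ of the numerator and of the
denominator are at most $C(\eta^2+\|\zeta\|^2)\|\zeta\|^{-|b|}$,
by~\eqref{eq:fourier}. The claim follows by the quotient rule, and it is invariant
under dilation.

The Mikhlin--H\"ormander theorem~\cite[Theorem~6.2.7]{Gra14} states that a Fourier
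multiplier with these bounds is of weak type $(1,1)$. That is, for integrable $\mu$
and $t>0$,
\[
 \vol\{|(\partial^a\Gamma)*\mu|>t\}\leq C\|\mu\|_1/t.
\]
As $\partial^a\Gamma$ is bounded and continuous, this extends to finite measures by
mollification and Fatou's lemma. Hence $|\Gamma*T|>c_1$ on a set of volume at most
$Cc_0/c_1$, which is at most $c_1$ if $c_0$ is small.
\end{proof}

An \emph{$N$-state machine} for the game has a random initial state, a randomized
update depending on its state and the signal, and a randomized final choice
depending on its state.

\begin{lemma}
\label{lem:machine}
There is a choice of $R$, depending only on~$k$, such that for $\epsilon\leq c$
every $N$-state machine of cost at most $L(\one)+\epsilon$ has
$N\geq c(\eta^2\epsilon)^{-d/2}$.
\end{lemma}
\begin{proof}
Let $w^m_i$ be the expected number of rounds that begin with the machine in
state~$m$, in environment~$i$. Discard the states with $w^m=0$. The other vectors
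are positive, since the $f_i$ have the same support. Write $w^m=\gm(w^m)e^{z^m}$,
and let $\nu$ be the measure with an atom of mass $\gm(w^m)$ at each~$z^m$. The
cost of the machine is at least $\eta^2\sum_mL_0(w^m)$.

Let $\iota$ be the initial distribution and $u(m',x,m)$ the update probabilities.
Then
\[
 w^m=\iota(m)\one+(1-\eta^2)\sum_{m'}\int u(m',x,m)\;w^{m'}\circ f(x)\,dx.
\]
Write $\omega$ for the unit mass at $0\in H$. The last equation gives nonnegative
measures $\nu_m$ such that
\begin{equation}
\label{eq:merge}
 w^m=\int e^z\,d\nu_m(z),\qquad \sum_m\nu_m=\omega+Q*\nu.
\end{equation}
Put $T=\nu-\omega-Q*\nu$, and let $E=(1-\beta)\nu(H)-1$ be its total mass. Solving
for $\nu$ shows that $\eta^2\,Q*\nu$ has density $\Gamma+\Gamma*T$.

\medskip
\textbf{The measure $T$ is of second order.}
By~\eqref{eq:merge}, for every~$i$,
\begin{equation}
\label{eq:coord}
 \gm(w^m)=\int e^{z_i-z^m_i}\,d\nu_m(z).
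\end{equation}
Let $\psi(v)=\frac1k\sum_ie^{v_i}-1$, so that $\psi(v)\geq c\min(\|v\|^2,1)$ on~$H$.
Averaging~\eqref{eq:coord} over $i$ and summing over $m$ gives
$E=\sum_m\int\psi(z-z^m)\,d\nu_m(z)$. Given $\varphi$, with its gradient taken
in~$H$, define
\[
 \varphi_m(z)=\sum_i\Big(\tfrac1k\varphi(z^m)+(\nabla\varphi(z^m))_i\Big)e^{z_i-z^m_i}.
\]
This function has the same value and gradient as $\varphi$ at~$z^m$. Hence
\[
 |\varphi_m(z)-\varphi(z)|\leq C\|\varphi\|_{C^2}\,\psi(z-z^m).
\]
Indeed, for $\|z-z^m\|\leq1$ this is Taylor's formula, and otherwise both functions
are bounded by $C\|\varphi\|_{C^2}(1+\psi(z-z^m))$. By~\eqref{eq:coord},
$\int\varphi_m\,d\nu_m=\gm(w^m)\varphi(z^m)$. Therefore
\begin{equation}
\label{eq:second}
 \Big|\int\varphi\,dT\Big|=\Big|\sum_m\int(\varphi_m-\varphi)\,d\nu_m\Big|
 \leq CE\|\varphi\|_{C^2}.
\end{equation}

\textbf{The mass $E$ is small.}
By~\eqref{eq:amgm}, the cost of the machine is at least
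$ke^{-R}\eta^2(1+E)/(1-\beta)$. To bound $L(\one)$, we use $L_0(e^z)=ke^{-R}$
on~$B_R$ and $L_0(e^z)\leq e^{-R}\sum_ie^{z_i}$ elsewhere. The measure
$\eta^2e^{z_i}\sum_{n\geq0}Q^{*n}$ is the law, in environment~$i$, of the projected
sum of all signals. A signal has size $O(\eta)$ and mean $O(\eta^2)$, and the
number of signals is geometric with mean below~$\eta^{-2}$. So this law has second
moment at most~$C$, and
\[
 L(\one)\leq ke^{-R}\Big(\frac{\eta^2}{1-\beta}+\frac{C}{R^2}\Big).
\]
It follows that $E\leq C(R^{-2}+e^R\epsilon)$. No constant so far depends on~$R$.
We fix $R\geq3R_0$ large, and then require $\epsilon$ to be small, so
that~\eqref{eq:second} allows us to apply Lemma~\ref{lem:spread}. Thus $Q*\nu$ has
density at least $c_1\eta^{-2}$ on a subset of $B_{R_0}$ of volume at least~$c_1$.

\medskip
\textbf{The loss due to rounding.}
Let $\ell_m\geq L$ be a linear function that agrees with $L$ at~$w^m$.
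By~\eqref{eq:L} and~\eqref{eq:merge},
\begin{equation}
\label{eq:loss}
\begin{aligned}
 \epsilon\geq\eta^2\sum_mL_0(w^m)-L(\one)
 &=\sum_m\int(\ell_m-L)(e^z)\,d\nu_m(z)\\
 &\geq\int\min_m\,(\ell_m-L)(e^z)\,d(Q*\nu)(z).
\end{aligned}
\end{equation}
Let $\Omega$ be the compact convex set of those $w\in\Delta_{[k]}$ with
$w_i\leq e^{2R_0}w_j$ for all $i,j$. For $w\in\Omega$, consider the part of the
series~\eqref{eq:L} with $z\in B_{R_0}$. Since $R\geq3R_0$, it is a constant
multiple of $\gm(w)$, by~\eqref{eq:amgm}. The multiple is at least $ke^{-R}c_1^2$,
by Lemma~\ref{lem:spread} with $T=0$. The rest of the series is concave, and $\gm$
is strongly concave on~$\Omega$. So each $\ell_m-L$ is nonnegative and strongly
convex on~$\Omega$, with modulus at least~$c$. The subset of $\Omega$ where it is
at most $t$ thus has diameter at most $C\sqrt t$.

The map $z\mapsto e^z/|e^z|$ is bi-Lipschitz from $B_{R_0}$ into~$\Omega$, and
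$|e^z|\geq1$. Hence the points of $B_{R_0}$ where the last integrand
of~\eqref{eq:loss} is at most $t$ have volume at most $CNt^{d/2}$. For
$t=cN^{-2/d}$ this is at most $c_1/2$, and \eqref{eq:loss} yields
$\epsilon\geq c\,\eta^{-2}N^{-2/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The absolute value of a coordinate of a signal has the same law in all
environments. Cut its range $[3\eta,4\eta]$ into $n$ intervals of probability
$1/n$. Conditioned on an interval, the probabilities of a positive sign under $f_+$
and $f_-$ differ by at least $\tanh(3\eta/2)>\eta$.

The MEMDP starts each round at~$s_0$. With probability $1-\eta^2$ it goes through
the $k$ coordinates in turn and returns to~$s_0$. For each coordinate, one
transition draws the interval and a second one draws the sign. There are no choices
in this part. With probability $\eta^2$ it moves to a state whose actions are the
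points of a finite $(1/n)$-net of~$B_R$. In environment~$i$, action $z$ leads to
the state $(z,i)$ with probability~$1$. From $(z,i)$, in all environments, the run
moves to a sink with probability $e^{-R-z_i}$ and to the target otherwise. This
MEMDP is $\eta$-separated.

As $n$ grows, the history determines the signals with increasing accuracy, and the
optimal cost tends to $L(\one)$. Fix $n$ and a strategy $\sigma$ of cost at most
$L(\one)+\epsilon$. An $N$-memory strategy that $\epsilon$-approximates $\sigma$
has cost at most $L(\one)+(k+1)\epsilon$. Observed at its visits to~$s_0$, it is an
$N$-state machine for the continuous game with the same cost. We conclude by
Lemma~\ref{lem:machine}.
\end{proof}

\begin{remark}
The proof uses only the sum of the winning probabilities, so the bound also holds
when the environment is drawn uniformly at random. The probabilities can be made
rational. Indeed, run the construction with $3\epsilon$ and perturb them, keeping
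zeros and equalities. Each round stops the game with a fixed probability, so a small
perturbation changes the performance of every strategy by at most~$\epsilon$.
\end{remark}

\subsection{Reduction to a Stopping Problem}
\label{sec:stopping}
The rest of the paper proves the matching upper bound.

\begin{theorem}
\label{thm:upper}
For each $k\geq2$ there is $C_k$ with the following property. For every
$\eta$-separated MEMDP with $k$ environments, state~$s_0$, parity objective~$\Phi$,
strategy~$\sigma$ and $\epsilon\in(0,1)$, some strategy with at most
$C_k(\eta\sqrt\epsilon)^{-(k-1)}$ memory elements $\epsilon$-approximates~$\sigma$.
\end{theorem}

Fix these data and put $\alpha_i=\pr_{M_i,s_0}^\sigma[\Phi]$. We first replace
$\Phi$ by a discounted objective. The discount factor may be very close to~$1$, but
it will not appear in the memory bound.

A \emph{stopping strategy} may, at a state~$s$, either play an action or stop and
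announce a set $K$ with $s\in Z_K$. We call these options \emph{moves}. Given
$\lambda\in(0,1)$, announcing $K$ after $n$ steps earns $\lambda^n$ in the
environments of $K$ and $0$ in the others. Never stopping earns~$0$. Let
$Y_s\subseteq[0,1]^k$ be the closure of the set of vectors of expected earnings
from~$s$, and let $V_s(w)=\max_{y\in Y_s}\ip{y}{w}$ for $w\in\R_+^k$. The function
$V_s$ is convex and positively homogeneous. Splitting on the first move gives
\begin{equation}
\label{eq:bellman}
 V_s(w)=\max\Big(\max_{K:\,s\in Z_K}\ip{\one_K}{w},\;
 \max_{a\in A(s)}\lambda\sum_tV_t\big(w\circ\delta(s,a,t)\big)\Big).
\end{equation}

\begin{lemma}
\label{lem:stop}
For some $\lambda\in(0,1)$, we have $V_{s_0}(w)\geq\ip{\alpha}{w}-\epsilon|w|$ for
all $w\in\R_+^k$.
\end{lemma}
\begin{proof}
Follow~$\sigma$. Let $s_n$ be the state after $n$ steps and $\Lambda_j(n)$ the
product of the probabilities in $M_j$ of the first $n$ edges. Put
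$\epsilon'=\epsilon/(2k)$ and
\[
 K_n=\{j:\Lambda_j(n)\geq\epsilon'\max\nolimits_l\Lambda_l(n)\}.
\]
In $M_i$, each ratio $\Lambda_j/\Lambda_i$ is a nonnegative supermartingale that
starts at~$1$. By the maximal inequality, with probability at least $1-\epsilon/2$
we have $i\in K_n$ for all~$n$.

The ratios also converge almost surely. Suppose that a pair on which $\delta_i$ and
$\delta_j$ differ is played infinitely often. Then almost surely an edge with
$\delta_j(e)<\delta_i(e)$ is taken infinitely often, so the limit of
$\Lambda_j/\Lambda_i$ is~$0$. Now, on almost every run satisfying~$\Phi$, the pairs
played infinitely often form a winning end-component of~$M_i$. For all large~$n$,
this end-component contains $s_n$, and all environments of $K_n$ agree with $i$ on
it. So $s_n\in Z_{K_n}$ for all large~$n$. By Fatou's lemma,
\[
 \liminf_n\pr_{M_i,s_0}^\sigma[s_n\in Z_{K_n}\text{ and }i\in K_n]\geq\alpha_i-\epsilon/2.
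\]
Take $n$ large and announce $K_n$ at time $n$ whenever this is allowed. For
$\lambda$ close enough to~$1$, this earns at least $\alpha_i-\epsilon$ in each
environment~$i$.
\end{proof}

We fix such a~$\lambda$. Next we choose tangents of the functions $V_s$ that are
consistent with each other along neutral pairs.

\begin{lemma}
\label{lem:tangent}
Let $K\subseteq[k]$ be nonempty and $g\in\Delta_K$. One can assign to every state
$s$ a move and a vector $y_s=y_s^{K,g}\in[0,1]^k$ vanishing outside~$K$, such that
$\ip{y_s}{w}\leq V_s(w)$ on $\R_+^K$ with equality at $w=g$, and:
\begin{enumerate}
\item if the move announces $K'$, then $y_s\leq\one_{K'}$;
\item if the move is an action $a$ and $(s,a)$ is not $K$-neutral, then
 $\ip{y_s}{w}\leq\lambda\sum_tV_t(w\circ\delta(s,a,t))$ on $\R_+^K$;
\item if the move is an action $a$ and $(s,a)$ is $K$-neutral, with common
 distribution~$\mu$, then $y_s=\lambda\sum_t\mu(t)y_t$.
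\end{enumerate}
\end{lemma}
\begin{proof}
At each state choose a move that attains the maximum in~\eqref{eq:bellman} for
$w=g$. In the first case, let $y_s$ be the restriction of $\one_{K'}$ to~$K$. In
the second, pick $y'_t\in Y_t$ attaining $V_t(g\circ\delta(s,a,t))$ for each~$t$,
and let $y_s$ be the restriction of $\lambda\sum_t\delta(s,a,t)\circ y'_t$ to~$K$.
All claims hold at these states.

At the remaining states, define $y_s$ by the equations of the third case. As
$\lambda<1$, they have a unique solution, which lies in $[0,1]^k$ and vanishes
outside~$K$. For $w\in\R_+^K$, put $x_s=\ip{y_s}{w}-V_s(w)$.
By~\eqref{eq:bellman}, $x_s\leq\lambda\sum_t\mu(t)x_t$ at these states, and
$x_s\leq0$ at the others. Hence $x_s\leq0$ everywhere. For $w=g$ all these
inequalities are equalities, so $x_s=0$ everywhere.
\end{proof}

\subsection{Finite-Memory Strategies from Tangents}
\label{sec:labels}
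We now subtract from $V_s$ a small multiple of a concave potential. The potential
decreases when information is gained, and this decrease will pay for rounding. Put
\[
 \theta=\frac1{4k},\qquad\rho=\epsilon^{1/(1-\theta)},\qquad
 \tau=\frac{\epsilon\theta\eta^2}8,\qquad
 P(w)=\sum_{i\neq j}w_i^{1-\theta}w_j^\theta,
\]
where the sum is over ordered pairs. Then $\rho\geq\epsilon^2$ and
$P(w)\leq(k-1)|w|$. For distributions $\mu,\mu'$ on~$S$, the inequality
$x^{1-\theta}y^\theta\leq(1-2\theta)x+2\theta\sqrt{xy}$ gives
\begin{equation}
\label{eq:chernoff}
 \sum_t\mu(t)^{1-\theta}\mu'(t)^\theta\leq
 1-\theta\sum_t\Big(\sqrt{\mu(t)}-\sqrt{\mu'(t)}\Big)^2.
\end{equation}
The right side is at most $1-\theta\eta^2/4$ if some probabilities of $\mu$ and
$\mu'$ differ by at least~$\eta$.

The gradient of $P$ is unbounded, so we truncate it. For $r>0$ let
$\ell_r(x,y)=(1-\theta)r^\theta x+\theta r^{\theta-1}y$. We have
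$\ell_r(x,y)\geq x^{1-\theta}y^\theta$, with equality for $r=y/x$. For
$w\in\R_+^K$, define the convex function
\[
 F_s^K(w)=V_s(w)-\epsilon\sum_{i\neq j\in K}\;\min_{\rho\leq r\leq1/\rho}\ell_r(w_i,w_j).
\]
Call a nonzero $w\in\R_+^K$ \emph{balanced} if $w_j\geq\rho w_i$ for all
$i,j\in K$. In that case $F_s^K(w)=V_s(w)-\epsilon P(w)$.

For $g\in\Delta_K$, let $g_{\min}=\min_{i\in K}g_i$. Let $r_{ij}$ be the point of
$[\rho,1/\rho]$ nearest to $g_j/g_i$, with $r_{ij}=1/\rho$ if $g_i=0$. It minimizes
$\ell_r(g_i,g_j)$ on this interval, and $r_{ij}\geq g_{\min}$. Define vectors
$p^{K,g}$ and $u_s^{K,g}$, both vanishing outside~$K$, by
\[
 \ip{p^{K,g}}{w}=\sum_{i\neq j\in K}\ell_{r_{ij}}(w_i,w_j),\qquad
 u_s^{K,g}=y_s^{K,g}-\epsilon p^{K,g}.
\]
The entries of $p^{K,g}$ are at most $(k-1)\rho^{\theta-1}=(k-1)/\epsilon$. Hence
\begin{equation}
\label{eq:tangent}
 u_s^{K,g}\in[1-k,1]^k,\qquad
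 \ip{u_s^{K,g}}{w}\leq F_s^K(w)\text{ on $\R_+^K$, with equality at $w=g$.}
\end{equation}

\begin{definition}
A \emph{label} is a triple $m=(K,g,b)$ with $g\in\Delta_K$ and
$0\leq b\leq\tau g_{\min}^\theta$, where $b=0$ if $|K|=1$. Its vector at state $s$
is $v_{s,m}=u_s^{K,g}+b\one_K$.

A finite set $\calC$ of labels is a \emph{cover} if for all $s$, all $K$ and all
balanced $w\in\Delta_K$, some $m\in\calC$ with first component $K$ has
$\ip{v_{s,m}}{w}\geq F_s^K(w)$.

The cover has \emph{width} at most $N$ if for every state $s$ there is a set
$\calC_s\subseteq\calC$ of at most $N$ labels such that, for all $w\in\R_+^k$, the
maximum $U_s(w)=\max_{m\in\calC}\ip{v_{s,m}}{w}$ is attained in~$\calC_s$.
\end{definition}

The cover is shared by all states, which is what neutral pairs require. Only the
labels of $\calC_s$ have to be stored at state~$s$.

\begin{lemma}
\label{lem:strategy}
If there is a cover of width at most~$N$, then some $(N+2^k)$-memory strategy
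$k\epsilon$-approximates~$\sigma$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{eq:envelope}
 U_s(w)\geq V_s(w)-\epsilon P(w)\quad\text{for all }w\in\R_+^k.
\end{equation}
Let $w\neq0$ have largest entry~$w_i$, let $K=\{j:w_j\geq\rho w_i\}$, and let $w'$
be the restriction of $w$ to~$K$. It is balanced, so
$U_s(w)\geq V_s(w')-\epsilon P(w')$. For $j\notin K$ we have
$w_j\leq\epsilon w_i^{1-\theta}w_j^\theta$. Therefore
$V_s(w)-V_s(w')\leq\sum_{j\notin K}w_j\leq\epsilon(P(w)-P(w'))$, which
proves~\eqref{eq:envelope}.

\medskip
\textbf{One step.}
Let $m=(K,g,b)\in\calC$, and consider the move that Lemma~\ref{lem:tangent} assigns
to $s$ for $(K,g)$. If $|K|\geq2$, the entries of $p^{K,g}$ in $K$ are at least
$g_{\min}^\theta/2$. So in all cases $v_{s,m}$ is $y_s^{K,g}$ minus a nonnegative
vector that does not depend on~$s$. In particular, $v_{s,m}\leq\one_{K'}$ if the
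move announces~$K'$. If the move is an action~$a$, we claim that
\begin{equation}
\label{eq:step}
 \ip{v_{s,m}}{w}\leq\lambda\sum_tU_t(w^t)\quad\text{for all }w\in\Delta_K,
 \text{ where }w^t=w\circ\delta(s,a,t).
\end{equation}
If $(s,a)$ is $K$-neutral, the third case of Lemma~\ref{lem:tangent} gives
$\ip{v_{s,m}}{w}\leq\lambda\sum_t\ip{v_{t,m}}{w^t}$, which is enough. Otherwise,
for each $i\in K$ there is $j\in K$ with $\delta_j(s,a)\neq\delta_i(s,a)$, and
$\ell_{r_{ij}}(w_i,w_j)\geq g_{\min}^\theta w_i/2$. Applying~\eqref{eq:chernoff} to
each term of $P$ gives
\[
 \sum_tP(w^t)\leq\ip{p^{K,g}}{w}-\frac{\theta\eta^2}8g_{\min}^\theta.
\]
With~\eqref{eq:envelope} and the second case of Lemma~\ref{lem:tangent}, we get
\[
 \lambda\sum_tU_t(w^t)\geq\ip{y_s^{K,g}}{w}-\epsilon\sum_tP(w^t)
 \geq\ip{u_s^{K,g}}{w}+\tau g_{\min}^\theta\geq\ip{v_{s,m}}{w}.
\]
This proves~\eqref{eq:step}. By the minimax theorem, there are distributions
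$q_{s,m,t}$ on~$\calC_t$, one for each~$t$, such that for all $i\in K$,
\begin{equation}
\label{eq:promise}
 (v_{s,m})_i\leq\lambda\sum_t\delta_i(s,a,t)\sum_{m'\in\calC_t}q_{s,m,t}(m')\,(v_{t,m'})_i.
\end{equation}

\textbf{The strategy.}
At state~$s$, a memory element in $\{1,\ldots,N\}$ stands for a label $m\in\calC_s$,
and the strategy makes the corresponding move. After an action that leads to~$t$,
it draws the next label from $q_{s,m,t}$. If the move announces~$K'$, it follows
$\pi_{K'}$ from then on, using one more memory element for each set~$K'$.

Fix an environment~$i$, and let $x_{s,m}$ be the probability of $\Phi$ from state
$s$ with label $m\in\calC_s$. We claim that $x_{s,m}\geq(v_{s,m})_i$. Suppose that
the largest value $\xi$ of $(v_{s,m})_i-x_{s,m}$ is positive. Where it is attained,
$i$ belongs to the set of the label, since otherwise $(v_{s,m})_i=0$. The move is
an action, since announcing $K'$ wins almost surely in the environments of~$K'$.
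Then \eqref{eq:promise} and the prefix independence of $\Phi$ give
$\xi\leq\lambda\xi$, a contradiction.

Finally, Lemma~\ref{lem:stop} and~\eqref{eq:envelope} give
$U_{s_0}(w)\geq\ip{\alpha}{w}-k\epsilon$ on $\Delta_{[k]}$. By the minimax theorem,
some convex combination of the vectors $v_{s_0,m}$, $m\in\calC_{s_0}$, is at least
$\alpha-k\epsilon\one$. We take its coefficients as the initial distribution.
\end{proof}

\subsection{A Cover of Small Width}
\label{sec:cover}
It remains to find a cover of width $O(\tau^{-(k-1)/2})$. We use point sets of
increasing density, and give the sparser ones a larger bonus~$b$. A point of a
dense set then matters at a state only where $F_s^K$ bends sharply, and a convex
function with bounded slopes cannot bend sharply in many places.

Fix $K$ with $|K|=d+1\geq2$, and write $\Delta=\Delta_K$ and $h=\sqrt\tau$. Volumes
are $d$-dimensional. Tile the affine hull of $\Delta$ by cubes of side~$h$. We use
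John's theorem in the following form: a convex body of volume $v$ contains an
ellipsoid of volume at least $d^{-d}v$ and is contained in one of volume at
most~$d^dv$.

\begin{lemma}
\label{lem:points}
For each $n\geq1$ there is a set $G_n$ in the affine hull of $\Delta$ such that,
for every compact convex set~$X$:
\begin{enumerate}
\item if $X$ has diameter at most $h$ and volume at least $2^{-n}h^d$, then $X$
 meets~$G_n$;
\item if $X$ meets at most $l$ cubes, then it contains at most
 $Cn(l+2^nh^{-d}\vol X)$ points of~$G_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the theorem on relative approximations~\cite{LLS01,HS11}. Given a
probability measure~$\mu$, a family of sets of bounded VC-dimension and
$p\leq1/2$, there is a sample of $O(p^{-1}\log(1/p))$ points such that, for each
set $E$ of the family, the fraction of the sample in $E$ is within
$\frac12\max(p,\mu(E))$ of~$\mu(E)$. Apply it to the uniform measure on a cube, the
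family of ellipsoids and $p=(3d)^{-d}2^{-n}$. Let $G_n$ consist of a copy of the
sample in each cube.

In the first case, $X$ meets at most $3^d$ cubes. So its intersection with one of
them contains an ellipsoid of volume at least~$ph^d$, and hence a sample point. In
the second case, enclose the intersection $X'$ of $X$ with a cube in an ellipsoid
of volume at most $\max(ph^d,d^d\vol X')$. This ellipsoid contains at most
$Cn(1+2^nh^{-d}\vol X')$ points of the cube's sample. Now sum over the cubes.
\end{proof}

For the next two lemmas, fix a state $s$ and write $F=F_s^K$ and $u^g=u_s^{K,g}$.
For $x,g\in\Delta$ and $\gamma\in(0,1]$, put
\[
 D(x,g)=F(x)-\ip{u^g}{x}+\|x-g\|^2,\qquad
 X_g(\gamma)=\{x\in\Delta:D(x,g)\leq\gamma\}.
\]
The function $D(\cdot,g)$ is convex, nonnegative and zero at~$g$. The set
$X_g(\gamma)$ is compact and convex, of diameter at most $2\sqrt\gamma$. Let $H_K$
be the linear space parallel to~$\Delta$, and let $\phi(g)$ be the orthogonal
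projection of $u^g+2g$ onto~$H_K$. By~\eqref{eq:tangent}, $\|\phi(g)\|\leq C$ and
\begin{equation}
\label{eq:sym}
 D(x,g)+D(g,x)=\ip{\phi(x)-\phi(g)}{x-g}\leq C\|x-g\|.
\end{equation}

The first lemma shows that a tangent is easy to replace if its set $X_g(\gamma)$ is
large.

\begin{lemma}
\label{lem:replace}
If $x\in X_g(\gamma)$, $w\in\Delta$ and $g'=(x+w)/2$, then
$\ip{u^{g'}}{w}\geq\ip{u^g}{w}-\gamma$.
\end{lemma}
\begin{proof}
Since $w=2g'-x$, we get from~\eqref{eq:tangent} that
\[
 \ip{u^{g'}}{w}\geq2F(g')-F(x)\geq2\ip{u^g}{g'}-\ip{u^g}{x}-\gamma
 =\ip{u^g}{w}-\gamma.\qedhere
\]
\end{proof}

The second shows that the other tangents fall into few groups.

\begin{lemma}
\label{lem:packing}
Let $G\subseteq\Delta$ be a finite set with $\vol X_g(\gamma)\leq v$ for all
$g\in G$. Then $G$ is covered by at most $Cv/\gamma^d$ of the sets $X_g(\gamma)$,
$g\in G$.
\end{lemma}
\begin{proof}
Write $X_g=X_g(\gamma)$ and let
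\[
 X_g^*=\{a\in H_K:|\ip{a}{x-g}|\leq\gamma/3\text{ for all }x\in X_g\}.
\]
By John's theorem, $X_g-g$ lies in an ellipsoid centred at $0$ of volume at
most~$Cv$. Taking its polar gives $\vol X_g^*\geq c\gamma^d/v$. By~\eqref{eq:sym},
$X_g$ contains $g+c\gamma(\Delta-g)$, so $\|a\|\leq C$ on~$X_g^*$. Thus all the
sets $\phi(g)+X_g^*$ lie in one ball of radius~$C$, and a maximal family of
pairwise disjoint ones has at most $Cv/\gamma^d$ members.

It now suffices to prove that $g'\in X_g$ whenever $\phi(g)+a=\phi(g')+a'$ for some
$a\in X_g^*$ and $a'\in X_{g'}^*$. For all $x\in\Delta$,
\[
 |\ip{a}{x-g}|\leq(\gamma+D(x,g))/3.
\]
This is clear on~$X_g$. Outside~$X_g$ it holds because
$g+\frac{\gamma}{D(x,g)}(x-g)\in X_g$, by convexity. The same inequality holds for
$a'$ and~$g'$. By~\eqref{eq:sym}, the sum $\Sigma=D(g',g)+D(g,g')$ satisfies
\[
 \Sigma=\ip{a-a'}{g'-g}\leq(2\gamma+\Sigma)/3.
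\]
Hence $\Sigma\leq\gamma$, and $g'\in X_g$.
\end{proof}

\begin{lemma}
\label{lem:cover}
There is a cover of width at most $C\tau^{-(k-1)/2}$.
\end{lemma}
\begin{proof}
For a singleton~$K$, the label $(K,\one_K,0)$ meets the requirement of a cover. For
each larger~$K$, we use the notation above and put $b_n=\tau4^{-\theta n}$. The
labels of \emph{level}~$n$ are the triples
\[
 (K,g,b_n)\quad\text{with }g\in G_n\cap\Delta\text{ and }g_{\min}\geq4^{-n}.
\]
These are labels because $b_n\leq\tau g_{\min}^\theta$. We include the levels from
$1$ to $n^*=\lceil C\log(1/\tau)\rceil$, for a sufficiently large~$C$. Since
$\theta d\leq1/4$, we have
\begin{equation}
\label{eq:bn}
 b_n^d\geq h^{2d}2^{-n/2}.
\end{equation}

\textbf{This is a cover.}
Let $w\in\Delta$ be balanced, and let $X=w+cb_{n^*}(\Delta-w)$ with $c$ small. This
set has diameter at most~$h$. By~\eqref{eq:bn} and the choice of~$n^*$, its volume
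is at least $2^{-n^*}h^d$, so it contains a point $g\in G_{n^*}$. We have
$g_{\min}\geq\rho/(2k)\geq4^{-n^*}$, so $g$ gives a label of level~$n^*$.
By~\eqref{eq:sym}, $D(w,g)\leq b_{n^*}$ at every state, and therefore
$\ip{u^g}{w}+b_{n^*}\geq F(w)$.

\medskip
\textbf{Its width.}
Fix a state~$s$, and put $\gamma_n=b_{n-1}-b_n$. Then $cb_n\leq\gamma_n\leq h^2$.
We keep a label of level $n$ in $\calC_s$ if its point $g$ satisfies
\[
 g_{\min}<16\cdot4^{-n}\qquad\text{or}\qquad\vol X_g(\gamma_n)<4^d2^{1-n}h^d.
\]
We also keep the labels of the singletons. All labels of level $1$ are kept.

Consider a label of level $n$ that is not kept, and any $w\in\Delta$. The set
$(g+X_g(\gamma_n))/4+w/2$ lies in~$\Delta$, has diameter at most~$h$, and has
volume at least $2^{1-n}h^d$. So it contains a point $g'\in G_{n-1}$. We have
$g'_{\min}\geq g_{\min}/4\geq4^{1-n}$, so $g'$ gives a label of level $n-1$. Also,
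$g'=(x+w)/2$ for some $x\in X_g(\gamma_n)$. By Lemma~\ref{lem:replace},
\[
 \ip{u^{g'}}{w}+b_{n-1}\geq\ip{u^g}{w}+b_n.
\]
The vectors of both labels vanish outside~$K$, so for every $w\in\R_+^k$ some label
of level $n-1$ is at least as good as the given one. Hence a label of least level
among those that attain $U_s(w)$ belongs to~$\calC_s$.

We count the labels of level $n$ that are kept. The points satisfying the first
condition lie in $d+1$ convex sets of the form
$\{x\in\Delta:x_i\leq16\cdot4^{-n}\}$. Each has volume at most $C4^{-n}$ and meets
at most $C(4^{-n}+h)h^{-d}$ cubes. By Lemma~\ref{lem:points}, there are at most
$Cn(h+2^{-n})h^{-d}$ such points.

By Lemma~\ref{lem:packing} and~\eqref{eq:bn}, the points satisfying the second
condition are covered by at most
\[
 C2^{-n}h^d/\gamma_n^d\leq C2^{-n/2}h^{-d}
\]
convex sets of diameter at most $2h$ and volume at most $C2^{-n}h^d$. By
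Lemma~\ref{lem:points}, each of them contains at most $Cn$ points of~$G_n$.

The number of labels of $\calC_s$ with first component $K$ is therefore at most
\[
 Ch^{-d}\sum_{n=1}^{n^*}n\,(h+2^{-n/2})\leq Ch^{-d}\big(h\log^2(1/h)+1\big)\leq Ch^{-d}.
\]
Summing over the sets~$K$, with $d\leq k-1$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:strategy} and~\ref{lem:cover} give a strategy with at most
$C\tau^{-(k-1)/2}+2^k$ memory elements that $k\epsilon$-approximates~$\sigma$.
Since $\tau=\epsilon\eta^2/(32k)$, this number is at most
$C(\eta\sqrt\epsilon)^{-(k-1)}$. Replacing $\epsilon$ by $\epsilon/k$ completes the
proof.
\end{proof}

\end{document}
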